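# The Price of Separate Training in Linear Ensemble Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear ensemble of Guermeur and Paugam-Moisy applies a stochastic matrix to the probability estimates of each of $P$ classifiers and averages the results. The matrices are trained jointly. We ask by what factor the loss can grow when each matrix is fitted alone. The worst factor is exactly 2 for the cross-entropy and exactly $(1+\sqrt P)^2/4$ for least squares. For separable convex proper criteria, we determine its supremum over $P$ up to universal constants. Among those with a smooth generator, only the cross-entropy attains the optimal value 2. No other way of fitting the matrices improves asymptotically on this value, even one that knows the joint law of the category and of every group of $P^{o(1)}$ classifiers.

**Keywords:** Model combination, joint training, calibration, proper scoring rules

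**Résumé**

Dans un ensemble linéaire de $P$ classifieurs, ajuster chaque matrice isolément multiplie la perte, dans le pire des cas, par 2 pour l'entropie croisée et par $(1+\sqrt P)^2/4$ pour les moindres carrés. La valeur 2 caractérise l'entropie croisée parmi les critères propres convexes séparables à générateur régulier. Connaître la loi jointe de la catégorie et de chaque groupe de $P^{o(1)}$ classifieurs ne permet pas de l'améliorer asymptotiquement.

**Mots-clés :** Combinaison de modèles, apprentissage conjoint, calibration, règles de score propres

## 1 Introduction

Guermeur and Paugam-Moisy [5] combine estimates of class posterior probabilities by a constrained Multivariate Linear Regression (MLR). They prove that under the $L_1$ criterion the best single expert is optimal, so that the experts can be fitted one at a time. For the two criteria they recommend, cross-entropy and least squares, they solve a program that couples all the experts. We ask what this coupling is worth. When the experts are calibrated, this amounts to asking how much the MLR combiner can gain over the best weighted average, a gain that [5] supports by experiments.

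Earlier work treats neighbouring questions. An average of distinct calibrated forecasts is not calibrated [10, 15]. Ambiguity decompositions compare an ensemble with its own members [7, 14]. Joint and independent training of deep ensembles have been compared through such decompositions and through experiments [6, 13]. Robust aggregation measures a combiner against an observer of all the signals [1, 9]. The closest result we know is the analysis of alternating minimization by Csiszár and Tusnády [4], from which the upper bound of Theorem 1 can also be derived. We know of no earlier determination of the worst ratio between the separate and joint optima.

We compute this ratio, called the price, for the two standard criteria. We then study whether another criterion, or another training rule, can bring it below 2.

## 2 Specification of the two training problems

Let $U$ be the probability simplex of $\mathbb R^Q$, $Q\ge2$, with vertices $e_1,\dots,e_Q$. A *task* is a finitely supported law of $(f_1,\dots,f_P,y)$, where $f_l\in U$ is the output of expert $l$ and $y$ is the category. The empirical law of a training sample is an example.

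In [5], the coefficients $v_{k,l,m}$ are non-negative, the sums $\lambda_l=\sum_k v_{k,l,m}$ do not depend on $m$, and $\sum_l\lambda_l=1$. The MLR combiners are therefore the functions
$$\sum_{l=1}^P\lambda_lS_lf_l,$$
where $\lambda$ is a probability vector and each $S_l$ is a *stochastic matrix*, i.e. a $Q\times Q$ matrix with columns in $U$.

A *criterion* is a function $L(u,y)\in[0,\infty]$, convex and continuous in $u\in U$, finite when $u_y>0$, with $L(e_y,y)=0$. It is *strictly proper* if, for every $p\in U$, the only minimizer of $\sum_yp_yL(u,y)$ is $u=p$. The cross-entropy is $-\ln u_y$ and the least-squares criterion is $|e_y-u|^2$. We write $J(g)=\mathbb E\,L(g,y)$.

**Problem 1 (joint training)** *Minimize $J(\sum_l\lambda_lS_lf_l)$ over the weights and the matrices. The minimum is denoted by $J^*$.*

**Problem 2 (separate training)** *For each $l$, choose a stochastic matrix $\hat S_l$ minimizing $J(Sf_l)$, and set $q_l=\hat S_lf_l$. Then minimize $J(\sum_l\lambda_lq_l)$ over the weights. The minimum is denoted by $J^{\rm sep}$.*

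**Definition 1** *The price $\rho_L(P,Q)$ is the smallest $\rho$ such that $J^{\rm sep}\le\rho J^*$ for every task with $P$ experts and $Q$ categories. It is infinite if there is no such $\rho$.*

Ties in Problem 2 play no role. The upper bounds hold for every choice of minimizers, and in the examples the $q_l$ are unique. For the $L_1$ criterion $2(1-u_y)$, the function $J$ is affine and the price is 1, in accordance with Theorem 2 of [5].

In the proofs of upper bounds, $g=\sum_l\lambda_l\gamma_l$, with $\gamma_l=S_lf_l$, is a solution of Problem 1. We set $h=\sum_l\lambda_lq_l$ with the same weights, so that $J^{\rm sep}\le J(h)$. Since the stochastic matrices form a convex set, the optimality of $q_l$ gives
$$\frac{d}{d\epsilon}\,J\big(q_l+\epsilon(\gamma_l-q_l)\big)\Big|_{\epsilon=0^+}\ge0.\tag{1}$$

The lower bounds use three observations.

- Call an expert *hard* if its outputs are vertices of $U$, and *calibrated* if $\mathbb E[e_y\mid f_l]=f_l$. In both cases $\mathbb E[e_y\mid f_l]$ has the form $Sf_l$, so it equals $q_l$ for every strictly proper criterion. In particular, for calibrated experts, $J^{\rm sep}$ is the loss of the best weighted average.
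- If $J(\sum_l\lambda_lq_l)$ is symmetric in the $\lambda_l$, then uniform weights are optimal, by convexity.
- The examples remain valid when experts are duplicated or unused categories are added.

## 3 Price of the standard criteria

For the cross-entropy, the worst case can be determined at every level of the optimal loss.

**Theorem 1** *For the cross-entropy, every task satisfies*
$$J^{\rm sep}\le J^*+\min(J^*,\ln P).$$
*For every $P\ge2$ and $c>0$, there are tasks with $P$ calibrated experts for which $J^*\le c$ and $J^{\rm sep}$ is arbitrarily close to $c+\min(c,\ln P)$. In particular, $\sup_Q\rho_L(P,Q)=2$ for every $P\ge2$.*

We begin with the upper bound. Since $J(q_l)\le\ln Q$, we have $q_{l,y}>0$ almost surely. With $Z_l=\gamma_{l,y}/q_{l,y}$, inequality (1) reads $\mathbb EZ_l\le1$, the familiar optimality condition for likelihood on a convex family [8]. From $\lambda_lq_{l,y}\le h_y$, and from the Cauchy-Schwarz inequality together with $\gamma_{l,y}^2\le\gamma_{l,y}$, we get respectively
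$$g_y\le h_y\sum_lZ_l,\qquad g_y^2\le h_y\sum_l\lambda_lZ_l.\tag{2}$$
Taking logarithms and applying Jensen's inequality gives $J(h)\le J^*+\ln P$ and $J(h)\le2J^*$.

For the lower bound, first let $c=\ln P$. The categories are the nodes of a complete $r$-ary tree with levels $0,\dots,(n+2)P-1$. To draw $y$, choose a level uniformly, then a node of that level uniformly. The *$l$-head* of a node is its nearest ancestor, itself included, whose level is congruent to $l$ modulo $P$. If there is none, it is the root. Let $f_l$ be the conditional law of $y$ given its $l$-head. This expert is calibrated.

Let $S_l$ send every node to its $l$-head. Then $S_lf_l$ is the vertex coding the $l$-head of $y$. Every node is its own $l$-head for some $l$, so uniform weights give $J^*\le\ln P$.

Suppose now that $y$ has level $j$, with $P\le j<(n+1)P$. The nodes with the same $l$-head as $y$ form $P$ generations of equal probability. Hence $f_{l,y}=r^{-i}/P$, where $i=(j-l)\bmod P$. A weighted average thus gives $y$ a probability of at most $(\lambda_{l(j)}+1/r)/P$, where $l(j)\equiv j$ modulo $P$. Jensen's inequality over these $nP$ levels yields
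$$J^{\rm sep}\ge\frac n{n+2}\,\ln\frac{P^2}{1+P/r},$$
which tends to $2\ln P$ as $n,r\to\infty$.

If $c<\ln P$, add a category of probability $1-c/\ln P$ that all experts recognize with certainty. Both estimates are multiplied by $c/\ln P$. If $c>\ln P$, replace $y$ by $(y,z)$, where $z$ is independent and has a law $\pi$ of entropy $c-\ln P$. Replace $f_l$ by $f_l\otimes\pi$ and $S_l$ by $S_l\otimes I$. Both estimates increase by $c-\ln P$. $\square$

The two criteria performed alike in the experiments reported in [5]. Their prices are very different.

**Theorem 2** *For least squares, $\rho_L(P,Q)\le(1+\sqrt P)^2/4$, with equality for every $P$ as soon as $Q\ge4$.*

Equip random vectors with the inner product $\langle A,B\rangle=\mathbb E A^TB$ and its norm $\|\cdot\|$. Put $A_l=e_y-q_l$ and $B_l=e_y-\gamma_l$. Inequality (1) reads $\langle A_l,A_l-B_l\rangle\le0$, that is, $\|A_l-B_l/2\|\le\|B_l\|/2$. Therefore
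$$\Big\|\sum_l\lambda_lA_l\Big\|\le\frac12\Big\|\sum_l\lambda_lB_l\Big\|+\frac12\sum_l\lambda_l\|B_l\|.$$
Each $B_l$ is non-negative in coordinate $y$ and non-positive elsewhere, so $\langle B_l,B_{l'}\rangle\ge0$. It follows that
$$\Big(\sum_l\lambda_l\|B_l\|\Big)^2\le P\sum_l\lambda_l^2\|B_l\|^2\le P\Big\|\sum_l\lambda_lB_l\Big\|^2=PJ^*,$$
which proves the upper bound.

For equality, let $P\ge2$, $r=\sqrt P$ and $\beta=1-1/r$. Let $y$ be uniform on $\{1,2\}$ and put $y'=3-y$. One uniformly chosen expert is faulty and outputs $\frac1re_y+\beta e_{y'+2}$. The others output $\beta e_y+\frac1re_{y+2}$.

Let $S^\tau$ fix $e_1$ and $e_2$, and send $e_{k+2}$ to $(1-\tau)e_k+\tau e_{3-k}$ for $k=1,2$. The residual $e_y-S^\tau f_l$ is a multiple of $e_y-e_{y'}$. The coefficient is $\beta(1-\tau)$ if $l$ is faulty and $\tau/r$ otherwise.

The gradient of $J(Sf_l)$ with respect to column $m$ of $S$ is $-2\mathbb E[f_{l,m}(e_y-Sf_l)]$. At $S^\tau$, for $m=1,2$, it is a negative multiple of $e_m-e_{3-m}$, so the column $e_m$ satisfies the optimality condition on $U$. For $m=3,4$, it is proportional to
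$$(P-1)\tau/P-\beta^2(1-\tau),$$
which vanishes at $\tau=\beta/2$. Hence $S^{\beta/2}$ is optimal, and $q_l=S^{\beta/2}f_l$ by strict convexity of $L$.

With uniform weights, the coefficient of the combined residual is $\frac\beta P\cdot\frac{1+r}2$ for $\tau=\beta/2$, and $\frac\beta P$ for $\tau=0$. Thus $J^{\rm sep}\ge\frac{(1+r)^2}4J^*$. $\square$

The experts of this example are not calibrated. For calibrated experts, the number of categories also limits the gain.

**Theorem 3** *For least squares and calibrated experts, the worst ratio between the loss of the best weighted average and that of the best MLR combiner lies between $\frac18\min(P,Q)$ and $13\min(P,Q)$.*

For the lower bound, let $n=\min(P,Q-1)$ and let $y$ be uniform on $\{0,\dots,n\}$. Expert $l\le n$ outputs $(e_0+e_l)/2$ if $y\in\{0,l\}$, and $e_y$ otherwise. These experts are calibrated. Their uniform average has loss $(1+1/n)/4$ on category 0 and $1/(2n^2)$ on each other category. If $S_l$ sends $e_l$ to $e_0$ and fixes the other vertices, these losses become $0$ and $2/n^2$. The ratio is $(n+3)/8\ge\min(P,Q)/8$.

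For the upper bound, Theorem 2 already gives the factor $P$. Let $\pi$ be the law of $y$. For a random vector $u$ in $U$, put $\epsilon_k(u)=\mathbb E[1-u_k\mid y=k]$, with the value 0 if $\pi_k=0$. We claim that every calibrated $f$ and every stochastic $S$ satisfy
$$\|f-Sf\|\le\sqrt8\,\sum_k\sqrt{\pi_k}\,\epsilon_k(Sf).\tag{3}$$
The left side is convex in $S$ and the right side is affine. We may thus assume that $Se_m=e_{\sigma(m)}$ for some map $\sigma$.

Let $W=\{m:\sigma(m)\ne m\}$ and $F=\sum_{m\in W}f_m$. Calibration gives $\mathbb EF=\pi(W)$. The vector $f-Sf$ is a difference of two non-negative vectors of mass $F$, so
$$\|f-Sf\|^2\le2\mathbb EF^2\le2\pi(W).$$
Since $\sigma(m)\in W$ implies $m\in W$, calibration also gives
$$\sum_{k\in W}\pi_k\big(1-\epsilon_k(Sf)\big)=\mathbb E\sum_{k\in W}f_k(Sf)_k=\mathbb E\sum_{m\in W,\ \sigma(m)\in W}f_mf_{\sigma(m)}.$$
Let $t=f_{m_0}$ be the largest coordinate of $f$ on $W$. The terms with $m\ne m_0$ total at most $t(F-t)$. The term $m_0$ is also at most $t(F-t)$, because $\sigma(m_0)\ne m_0$. The last sum is therefore at most $F^2/2\le F/2$. Hence
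$$\frac{\pi(W)}2\le\sum_{k\in W}\pi_k\epsilon_k(Sf)\le\sqrt{\pi(W)}\,\sum_k\sqrt{\pi_k}\,\epsilon_k(Sf),$$
and (3) follows.

Average (3) over the experts with weights $\lambda_l$. Since $\sum_k\pi_k\epsilon_k(g)^2\le\mathbb E(1-g_y)^2\le J^*$, we obtain
$$\|h-g\|\le\sqrt8\,\sum_k\sqrt{\pi_k}\,\epsilon_k(g)\le\sqrt{8QJ^*}.$$
Thus $J(h)\le(1+\sqrt{8Q})^2J^*\le13QJ^*$. $\square$

## 4 Influence of the training criterion

The $L_1$ criterion has price 1 but does not estimate probabilities. No criterion that does can improve on the cross-entropy.

**Theorem 4** *For every $Q\ge2$ and every strictly proper criterion, $\sup_P\rho_L(P,Q)\ge2$. If the criterion is bounded, this supremum is infinite.*

Both statements come from one family of tasks. Put
$$a(t)=L\big((1-t)e_1+te_2,\,1\big),\qquad b(t)=L\big(te_1+(1-t)e_2,\,2\big).$$
These functions are convex, vanish at 0, and are positive and finite on $(0,1)$.

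**Lemma 1** *For $P\ge2$ and $0<\delta<1$,*
$$\rho_L(P,Q)\ge\frac{a((1-\delta)/P)}{a(1/P)}+\frac{(1-\delta)\,b(\delta)}{\delta P\,a(1/P)}.$$
*The same holds with $a$ and $b$ exchanged.*

Use two categories with probabilities in the ratio $\pi_2/\pi_1=(1-\delta)/(\delta P)$. If $y=2$, all experts output $e_2$. If $y=1$, one uniformly chosen expert outputs $e_2$ and the others output $e_1$. The uniform average shows that $J^*\le\pi_1a(1/P)$. Separate training fixes $e_1$ and sends $e_2$ to $\delta e_1+(1-\delta)e_2$. Hence $J^{\rm sep}=\pi_1a((1-\delta)/P)+\pi_2b(\delta)$. $\square$

For least squares, $\delta=1/2$ gives $\rho_L(P,Q)\ge(P+1)/4$. Theorem 2 is thus asymptotically sharp for $Q=2,3$ as well.

We now prove Theorem 4. Note that $Pa(1/P)\to a'(0)$. If $a'(0)=0$ or $b'(0)=0$, Lemma 1 with $\delta=1/2$ shows that the price is unbounded. Otherwise, let $\delta\to0$ and then $P\to\infty$. We obtain the lower bounds $1+b'(0)/a'(0)$ and $1+a'(0)/b'(0)$, one of which is at least 2.

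For $t\le1/2$, properness gives
$$(1-t)a(t)+t\,b(1-t)\le(1-t)a(t/2)+t\,b(1-t/2).$$
By convexity of $a$, this implies $b(1-t/2)-b(1-t)\ge a'(0)/4$. Summing over $t=2^{-j}$ shows that a bounded criterion has $a'(0)=0$. $\square$

More can be said about the *separable* criteria, which apply the same binary proper score to every coordinate. In the usual integral form [11, 12], they are written
$$L_w(u,y)=\int_{u_y}^1(1-t)w(t)\,dt+\sum_{k\ne y}\int_0^{u_k}t\,w(t)\,dt.$$
We take $w$ positive and continuous on $(0,1)$, which makes $L_w$ strictly proper. We require $tw(t)$ to be non-decreasing and $(1-t)w(t)$ to be non-increasing, which says that each term is convex. The cross-entropy corresponds to $w=1/t$, and least squares to $w=2$. Put
$$\mu=\lim_{t\to0}t\,\big(w(t)+w(1-t)\big).$$
By the monotonicity assumptions, $L_w(u,y)\ge\mu(1-u_y)$. No larger constant works, since $a'(0)=\mu$.

**Theorem 5** *(i) For every $Q\ge2$,*
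$$\frac{w(1/2)}{6\mu}\le\sup_P\rho_{L_w}(P,Q)\le\frac{6\,w(1/2)}{\mu}.$$
*Thus the price is bounded if and only if $L_w$ dominates a positive multiple of the $L_1$ criterion.*

*(ii) Suppose that $(1-t)w(t)\to0$ as $t\to1$. Then $\sup_{P,Q}\rho_{L_w}(P,Q)=2$ if and only if $L_w$ is a multiple of the cross-entropy.*

The criterion $L_w$ is the Bregman score generated by a function $\psi$ with $\psi''=w$. The hypothesis of (ii) holds whenever $\psi$ is $C^2$ on $(0,1]$.

By scaling, assume $w(1/2)=1$. Then $\kappa(t)=t(1-t)w(t)\le1/2$ for all $t$, and $\mu\le1$. Put $\phi(x)=\int_x^1(1-t)w(t)\,dt$. The upper bound rests on a substitute for (2).

**Lemma 2** *Let $x_l,z_l\in[0,1]$ have $\lambda$-weighted means $\bar x,\bar z$. With the convention $0\cdot\infty=0$,*
$$\phi(\bar x)\le3\phi(\bar z)+\tfrac32(1-\bar z)+D,\qquad D=\sum_l\lambda_l\,\phi'(x_l)(x_l-z_l).$$

Since $z-x=z(1-x)-x(1-z)$ and $x|\phi'(x)|\le1/2$, we have
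$$0\le H:=\sum_l\lambda_lz_l(1-x_l)|\phi'(x_l)|\le D+\tfrac12(1-\bar z).$$
If $\bar z=0$, the lemma follows because $\phi$ is decreasing. Otherwise put $\tilde x=\sum_l\lambda_lz_lx_l/\bar z$, so that $\bar x\ge\bar z\tilde x$. By convexity,
$$\phi(x_l)\le\phi(\bar z)+|\phi'(x_l)|(\bar z-x_l)\le\phi(\bar z)+\bar z(1-x_l)|\phi'(x_l)|.$$
Averaging with the weights $\lambda_lz_l/\bar z$ gives $\phi(\tilde x)\le\phi(\bar z)+H$. This suffices if $\tilde x=0$. If $\tilde x>0$, then
$$\phi(\bar x)-\phi(\tilde x)\le\phi(\bar z\tilde x)-\phi(\tilde x)=\int_{\bar z}^1\frac{\kappa(\tilde xt)}t\,dt.$$
The integrand is at most $w(t)\le2(1-t)w(t)$ for $t\le1/2$, and at most 1 for $t\ge1/2$. The integral is therefore at most $2\phi(\bar z)+1-\bar z$. Adding the estimates proves the lemma. $\square$

To prove (i), apply Lemma 2 to $(x_l,z_l)=(q_{l,y},\gamma_{l,y})$. For each $k\ne y$, apply it to $(1-q_{l,k},1-\gamma_{l,k})$ with the weight function $w(1-t)$, which satisfies the same assumptions. Add these $Q$ inequalities. The terms $1-\bar z$ total $2(1-g_y)$. By (1), the sum of the terms $D$ has non-positive expectation. Hence
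$$J(h)\le3J^*+3\,\mathbb E(1-g_y)\le(3+3/\mu)J^*\le6J^*/\mu.$$
Conversely, Lemma 1 with $\delta=1/2$ gives $\sup_P\rho_{L_w}(P,Q)\ge b(1/2)/\mu$. For $t\le1/2$, both $w(t)$ and $w(1-t)$ are at least $1/(2(1-t))$. Thus
$$b(1/2)=\int_0^{1/2}t\big(w(t)+w(1-t)\big)\,dt\ge\ln2-\tfrac12>\tfrac16 .$$

In (ii), sufficiency is Theorem 1. For necessity, suppose that the price is at most 2. The hypothesis gives $\mu=\lim_{t\to0}tw(t)$. Fix a rational $s\in(0,1)$, take $sP$ integral, and let $y$ be uniform on $Q=P+1$ categories. A uniformly chosen set of $sP$ experts outputs $e_y$. The others output distinct wrong vertices, chosen uniformly. Then
$$q_l=sf_l+\frac{1-s}P\,(1_Q-f_l),$$
where $1_Q$ is the vector of ones.

Coordinate $y$ equals $s$ in the uniform average of the $f_l$, and $s^2+(1-s)^2/P$ in that of the $q_l$. In both averages, all other coordinates are at most $1/P$. As $P\to\infty$, the two losses therefore tend to $\Lambda(s)$ and $\Lambda(s^2)$, where $\Lambda(s)=\phi(s)+\mu(1-s)$. Hence $\Lambda(s^2)\le2\Lambda(s)$, and by continuity this holds for all $s\in(0,1)$. The function
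$$\Delta(s)=\Lambda(s)+\mu\ln s=\int_s^1\frac{1-t}t\,\big(tw(t)-\mu\big)\,dt$$
then satisfies $\Delta(s^2)\le2\Delta(s)$. Its integrand is non-negative and tends to 0 at 1, so $\Delta(s)=o(1-s)$ as $s\to1$. Consequently
$$0\le\Delta(s)\le2^n\Delta\big(s^{2^{-n}}\big)\longrightarrow0 .$$
Thus $w(t)=\mu/t$. $\square$

The hypothesis of (ii) cannot be dropped. The second inequality of (2), in the notation of Lemma 2, gives $-\ln\bar x\le-2\ln\bar z+\sum_l\lambda_l(z_l/x_l-1)$. Summing over the coordinates as above shows that the one-against-all cross-entropy, $w=1/(t(1-t))$, also has price 2.

## 5 Influence of the training rule

Problem 2 fits each matrix as though its expert were to be used alone. A better rule might anticipate the averaging, for instance by sharpening the outputs, or might examine small groups of experts.

**Definition 2** *A rule of order $d$ for $P$ experts assigns stochastic matrices $S_1,\dots,S_P$ to every task, using only the collection of the laws of $(f_{l_1},\dots,f_{l_d},y)$. Its value on a task is $\min_\lambda J(\sum_l\lambda_lS_lf_l)$. Its price is the worst ratio of this value to $J^*$, over all $Q$ and all tasks.*

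The weights are still chosen with full knowledge of the task. Separate training is a rule of order 1.

**Theorem 6** *Let $P\ge3$.*

*(i) For least squares, every rule of order 1 has price at least $P/4$, and some rule of order 2 has price 1.*

*(ii) For the cross-entropy, every rule of order $d$ has price at least*
$$2-C\,\frac{\ln(2d\ln P)}{\ln P},$$
*where $C$ is a universal constant. This bound tends to 2 whenever $d=P^{o(1)}$.*

We first prove (i). The least-squares objective is determined by the moments $\mathbb Ef_lf_{l'}^T$ and $\mathbb Ee_yf_l^T$. A rule of order 2 can therefore solve Problem 1.

For order 1, take the categories $(z,s)$ with $1\le z\le M$ and $s\in\{-1,0,1\}$, where $M\ge P$. Each $\varepsilon\in\{-1,1\}^M$ defines a task. The category $y=(z,s)$ is uniform among those with $s\ne0$. Each expert either outputs $e_y$ or *hesitates*, by outputting $e_{(z,0)}$. If $s=\varepsilon_z$, all experts hesitate together with probability $1/P$, and otherwise none does. If $s\ne\varepsilon_z$, exactly one expert hesitates, chosen uniformly. Sending $(z,0)$ to $(z,\varepsilon_z)$ and averaging uniformly gives $J^*\le1/P^2$.

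Given $y$, each expert hesitates with probability $1/P$, whatever $\varepsilon$. The rule thus returns the same matrices for all $\varepsilon$. Let
$$c_{l,z}=(e_{(z,1)}-e_{(z,-1)})^TS_le_{(z,0)}\in[-1,1].$$
The mean over $\varepsilon$ of $\sum_l\big(\frac1M\sum_z\varepsilon_zc_{l,z}\big)^2$ is at most $P/M$. Fix an $\varepsilon$ for which this sum is at most $P/M$.

With probability $1/(2P)$ all experts hesitate. In that case $z$ is uniform and the loss is at least $\frac12\big(1-\varepsilon_z\sum_l\lambda_lc_{l,z}\big)^2$. By Jensen's inequality over $z$, the value of the rule is at least $(1-\sqrt{P/M})^2/(4P)$. Letting $M\to\infty$ proves (i). $\square$

For (ii), the tasks must differ on most of their mass and still have the same marginals of order $d$.

**Lemma 3** *Let $0<\theta<1$ and $n\ge m\ge64(d+2)^{10}/\theta^2$. For $T\subset\{1,\dots,n\}$ of size $m$, let $\eta_T$ be the uniform law on the points $e_l\in\{0,1\}^n$, $l\in T$. There are probability laws $\nu_T\ge(1-\theta)\eta_T$ on $\{0,1\}^n$ whose marginals on any $d$ coordinates do not depend on $T$.*

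The proof uses the standard duality between matching marginals and polynomial approximation (see [2]) and a complex Riesz product (see [16]). It also uses two classical inequalities for a real polynomial $A$ of degree at most $k$ [3]. Bernstein's inequality gives $|A'(0)|\le k\max_{[-1,1]}|A|$. Markov's inequality gives $\max_{[0,1]}|A'|\le2k^2\max_{[0,1]}|A|$.

Let $\mathbb E_p$ denote expectation when the coordinates $x_l$ are independent Bernoulli variables of mean $p$. Let $\nu$ be the mixture of these laws for $p$ uniform on $[0,1]$. We claim that every real multilinear polynomial $R$ of degree at most $d$ satisfies
$$|\mathbb E_{\eta_T}R-R(0)|\le\theta\,\mathbb E_\nu|R|.\tag{4}$$
For fixed $p$, consider
$$A(t)=\operatorname{Im}\ \mathbb E_p\Big[R(x)\prod_{l\in T}\Big(1+\mathrm i\,t\,\frac{x_l-p}{\sqrt m}\Big)\Big].$$
Products of more than $d$ distinct centred coordinates are orthogonal to $R$, so $A$ has degree at most $d$. For $t\in[-1,1]$, the product has modulus at most $(1+1/m)^{m/2}<2$. Bernstein's inequality thus gives
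$$|G(p)|\le\frac{2d}{\sqrt m}\,\mathbb E_p|R|,\qquad\text{where}\quad G(p)=\frac{A'(0)}{\sqrt m}=\frac1m\sum_{l\in T}\mathbb E_p[R(x)(x_l-p)].$$
We can also write
$$G(p)=p(1-p)\,\frac1m\sum_{l\in T}\mathbb E_p\big[R|_{x_l=1}-R|_{x_l=0}\big].$$
Hence $G$ is a polynomial of degree at most $d+1$, and $G'(0)=\mathbb E_{\eta_T}R-R(0)$. Its primitive $\int_0^pG$ has degree at most $d+2$ and is bounded on $[0,1]$ by $2d\,m^{-1/2}\mathbb E_\nu|R|$. Two applications of Markov's inequality give
$$|G'(0)|\le8(d+2)^5m^{-1/2}\,\mathbb E_\nu|R|,$$
which proves (4).

By the Hahn-Banach theorem in $L^1(\nu)$, there is a function $\zeta_T$ with $|\zeta_T|\le\theta$ such that $\mathbb E_{\eta_T}R-R(0)=\mathbb E_\nu[\zeta_TR]$ for all these $R$. Put
$$\nu_T=(1-\theta)\eta_T+\big(\theta-(1-\theta)\zeta_T\big)\nu.$$
The second term is a non-negative measure. The integral of $R$ against $\nu_T$ is $(1-\theta)R(0)+\theta\,\mathbb E_\nu R$, which does not depend on $T$ and equals 1 for $R=1$. Every function of $d$ coordinates is such a polynomial $R$. $\square$

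We can now prove (ii). Let $\theta=1/\ln P$ and $m=\lceil64(d+2)^{10}\ln^2P\rceil$, so that $\ln m=O(\ln(2d\ln P))$. If $m>P$, the assertion is trivial for $C$ large enough. Otherwise put $K=\lfloor P/m\rfloor$, $n=mK\ge P/2$ and $M=nK$.

The categories are the pairs $(z,j)$ with $1\le z\le M$ and $1\le j\le K$, together with a category $\perp$ that never occurs. Each map $\sigma:\{1,\dots,n\}\to\{1,\dots,K\}$ whose fibres have size $m$ defines a task. Draw $y=(z,j)$ uniformly, then draw $x$ from $\nu_{\sigma^{-1}(j)}$. Expert $l\le n$ outputs $e_{(z,1)}$ if $x_l=1$, and $e_\perp$ otherwise. The remaining experts always output $e_\perp$. By Lemma 3, the rule returns the same matrices $S_l$ for all $\sigma$.

Each task is a mixture with a *main component* of weight $1-\theta$. In this component, $l\le n$ and $z$ are independent and uniform, expert $l$ is the only one to report $z$, and $y=(z,\sigma(l))$.

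To bound $J^*$, let $\bar u$ be the uniform law on the $MK$ pairs. Give weight $1/n$ to each expert $l\le n$. Let its matrix send $e_\perp$ to $\bar u$, and $e_{(z,1)}$ to $(e_{(z,\sigma(l))}+\bar u)/2$. The true category always receives probability at least $1/(2MK)$, and at least $1/(2n)$ in the main component. Thus
$$J^*\le(1-\theta)\ln(2n)+\theta\ln(2nK^2)\le\ln P+3.$$

To bound the value of the rule, put
$$\alpha_l(j)=\frac1M\sum_ze_{(z,j)}^TS_le_{(z,1)},$$
so that $\sum_j\alpha_l(j)\le1$. Averaging over $\sigma$ shows that some $\sigma$ satisfies $\sum_{l\le n}\alpha_l(\sigma(l))\le n/K$. Fix this $\sigma$, and let $u=\sum_l\lambda_lS_lf_l$ for arbitrary weights.

In the main component, the conditional mean of $u_y$ given the reporting expert $l$ is at most $\lambda_l\alpha_l(\sigma(l))+1/M$. Indeed, the outputs of the other experts do not depend on $z$. In that component, the Jensen and Cauchy-Schwarz inequalities give
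$$\mathbb E\sqrt{u_y}\le\frac1n\sum_{l\le n}\sqrt{\lambda_l\,\alpha_l(\sigma(l))}+\frac1{\sqrt M}\le\frac2{\sqrt{nK}},$$
and hence $\mathbb E[-\ln u_y]\ge-2\ln\mathbb E\sqrt{u_y}\ge\ln(nK/4)$. The loss is non-negative elsewhere, and $nK\ge P^2/(4m)$. The price of the rule is therefore at least
$$\frac{(1-\theta)\big(2\ln P-\ln(16m)\big)}{\ln P+3}\ \ge\ 2-\frac{8+\ln(16m)}{\ln P}.\qquad\square$$

## 6 Discussion

The three criteria considered in [5] have prices $1$, $2$ and $(1+\sqrt P)^2/4$. For calibrated experts, replacing scalar weights by matrices can halve the cross-entropy but never do more, whereas it can divide the squared error by a factor of order $\min(P,Q)$. Theorem 6 shows an opposite contrast. Under least squares, statistics on pairs of experts recover the whole benefit of joint training. Under the cross-entropy, no statistics of subpolynomial order improve asymptotically on the guarantee obtained by fitting each expert alone.

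The upper bounds of Theorems 1, 2 and 5 use the MLR model only through (1). They remain valid when each member of an averaged ensemble minimizes the criterion, with a finite value, over its own convex family of probability estimators. This covers, for instance, members that are arbitrary functions of different groups of features.

The results compare optima under a single law. They make no claim about sampling error or about the recognition rate. Several questions remain open: the exact least-squares price for $Q=2,3$, the best constants in Theorem 3, the non-separable criteria of bounded price, and the best price of a rule of order $P^\alpha$ under the cross-entropy for fixed $0<\alpha<1$.
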